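# How Thompson Sampling Finds a Maximin Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin winners are used in Dueling Bandits because they exist even when a Condorcet winner does not. We ask how quickly Thompson Sampling finds one in that case. We prove that it converges almost surely, but selects non-winning actions at least $T^{1/2-o(1)}$ times over time horizon $T$. The rates are given by a two-player game on the actions. If perfect play from an action lasts $2k-1$ moves, the action is selected $(\log T)^{k+o(1)}$ times. If it lasts $2k$ moves, the action is selected $T/(\log T)^{k+o(1)}$ times. We characterize when the game forces all drawn actions to be selected $T^{1/2+o(1)}$ times, and show that this is the rate on most large matrices. A small change to the choice of opponent restores logarithmic regret.

## 1 Introduction

In Dueling Bandits [18], a learner repeatedly compares two actions and sees only which one wins. Logarithmic regret is attainable for Condorcet winners [8] and for Copeland winners [16]. The latter result uses Double Thompson Sampling (DTS), which combines Thompson Sampling [14] with confidence bounds. Lekang and Lamperski [9] proposed a much simpler method: draw two matrices from the posterior, and duel their Maximin winners. They proved an $O(\sqrt T)$ bound on its Bayesian regret. However, their regret has terms of both signs when there is no Condorcet winner, so the bound does not say whether the Maximin winner is ever found. This is the case that the Maximin winner is meant for. It is also the usual case under a uniform prior, where a Condorcet winner exists among $A$ actions with probability $A2^{1-A}$.

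We therefore ask how often this algorithm selects each action on a fixed matrix. The difficulty is that an action can only be ruled out by an opponent that beats it badly, and that opponent is only selected while it remains a plausible winner itself. Ruling out one action thus protects others. Our contributions are: (1) we show that the selection counts are determined by the *remoteness* function of a combinatorial game, (2) we give an exact condition under which this game forces a square-root rate for its drawn positions, (3) we prove the square-root rate for large random matrices, and (4) we give a simple variant with logarithmic expected regret.

## 2 Background

### 2.1 Dueling Bandits

There are $A\ge3$ actions and a fixed, unknown matrix $X$ with $X(i,j)=1-X(j,i)\in(0,1)$. At time $t$ the learner uses the history $H_t$ to select actions $I_t$ and $J_t$, which may be equal. Given these selections and the history, $I_t$ wins with probability $X(I_t,J_t)$. We write $d(x,y)$ for the Bernoulli Kullback–Leibler divergence.

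### 2.2 Optimal Actions

#### 2.2.1 Maximin Winners and Witnesses

The *score* of action $i$ in a matrix $\theta$ is $\sigma_\theta(i)=\min_j\theta(i,j)$. A Maximin winner is an action of largest score. Let $w$ be a Maximin winner of $X$, and let $v=\sigma_X(w)\le1/2$.

We call $X$ *generic* if $X(i,j)\ne v$ for all $i\ne w$ and $j\ne i$. Almost every matrix is generic, and a generic matrix has a unique Maximin winner. The *witnesses* of $i$ are
$$W(i)=\{j: X(i,j)<v\}.$$
Each witness certifies that $i$ is not the winner. The *witness graph* has an arc $i\to j$ for each $j\in W(i)$. It has no cycle of length two, and $w$ is its only sink. A Condorcet winner, meaning an action that beats every other with probability above $1/2$, exists exactly when $w\in W(i)$ for all $i\ne w$.

#### 2.2.2 Remoteness

Place a token on an action. Two players take turns moving it along an arc, and the player who cannot move loses. The *remoteness* $r(i)$ is the number of moves made from $i$ when the winning player hurries and the losing player delays. This notion goes back to Steinhaus; see [13]. Formally, set $\mathrm{Odd}_0=\emptyset$ and, for $k\ge0$,
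$$\mathrm{Even}_k=\{i:W(i)\subseteq \mathrm{Odd}_k\},\qquad \mathrm{Odd}_{k+1}=\{i:W(i)\cap \mathrm{Even}_k\ne\emptyset\}.$$
By induction, both sequences increase and no action belongs to both. Put $r(i)=2k$ if $i$ first appears in $\mathrm{Even}_k$, and $r(i)=2k-1$ if it first appears in $\mathrm{Odd}_k$. In particular, $r(w)=0$.

The remaining actions are *drawn*, and form a set $D$. A drawn action has at least one drawn witness, and its other witnesses have odd remoteness. A *semikernel* [10] is a set $K\subseteq D$ with no arc inside it, such that every drawn witness of a member of $K$ has a witness in $K$.

### 2.3 Regret

We count selections and mistakes by
$$N_T(i)=\sum_{t\le T}\big(\mathbf 1[I_t=i]+\mathbf 1[J_t=i]\big),\qquad L_T=\sum_{i\ne w}N_T(i).$$
The regret in Maximin score is $\frac12\sum_iN_T(i)(v-\sigma_X(i))$, which has the same order as $L_T$. The regret in Theorem 4.1 of [9], with outcomes replaced by their means, is instead the signed quantity
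$$R_T=\tfrac12\sum_iN_T(i)\big(X(w,i)-\tfrac12\big).$$

## 3 Algorithms

Throughout, we fix a prior on the entries above the diagonal whose density on $[0,1]^{A(A-1)/2}$ lies between two positive constants. One independent $\mathrm{Beta}(1,1)$ prior per pair is the basic example, but correlations are allowed. A posterior sample has a unique Maximin winner with probability one.

### 3.1 Thompson Sampling with Maximin Winners

**Algorithm 1** (from [9]). At each time $t$:

1. Draw $\theta$ and $\theta'$ independently from the posterior.
2. Let $I_t$ and $J_t$ be their respective Maximin winners.
3. Duel $I_t$ against $J_t$, and update the posterior.

### 3.2 Thompson Sampling with Witnesses

Our variant changes only the rounds in which the two samples disagree.

**Algorithm 2.** At each time $t$:

1. Draw $\theta$ and $\theta'$ independently from the posterior.
2. Let $I_t$ be the Maximin winner of $\theta$.
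3. If $I_t$ is also the Maximin winner of $\theta'$, set $J_t=I_t$. Otherwise set $J_t\in\arg\min_j\theta'(I_t,j)$.
4. Duel $I_t$ against $J_t$, and update the posterior.

### 3.3 Comparison to State-of-the-Art

Testing a candidate against its apparently strongest opponent is an established idea. It appears in DTS [16], and in the Maximin-LUCB algorithm for identifying a maximin action [7]. Both rely on confidence bounds, which Algorithm 2 does not need.

## 4 Theoretical Results

This section states the four theorems and compares them with earlier work. The proofs are in Appendix A. Asymptotics in $T$ hold along the sample path, with $X$ fixed.

**Theorem 4.1** *Let $X$ be generic, and select actions using Algorithm 1. Then, almost surely, $N_T(w)\sim2T$ and, for every $k\ge1$,*
$$N_T(i)=\begin{cases}(\log T)^{k+o(1)}&\text{if } r(i)=2k-1,\\[2pt] T/(\log T)^{k+o(1)}&\text{if } r(i)=2k.\end{cases}$$
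*If $r(i)=1$, then more precisely $N_T(i)\sim\log T/d(X(i,w),v)$. If $i$ is drawn, then for every $k$ we have $(\log T)^k\le N_T(i)\le T/(\log T)^k$ for all large $T$.*

The proof starts from pathwise posterior estimates of the kind used in [12], and then follows the recursion that defines remoteness.

**Theorem 4.2** *Let $X$ be generic, and select actions using Algorithm 1.*

*(a) Almost surely, for every $i\ne w$,*
$$N_T(i)\cdot\max_{j\in W(i)}N_T(j)=T^{1+o(1)}.$$
*In particular, if there is no Condorcet winner, then $L_T\ge T^{1/2-o(1)}$.*

*(b) If there is no nonempty semikernel, then almost surely $N_T(i)=T^{1/2+o(1)}$ for every drawn action $i$.*

*(c) If $K$ is a nonempty semikernel and $\varepsilon>0$, then there is a generic matrix with the same witness graph on which, almost surely, $N_T(i)\ge T^{1-\varepsilon}$ for all $i\in K$ and all large $T$.*

Taking logarithms in (a) gives Gabbay's equations [5] for an argumentation network [3]. The proof of (b) uses the standard three-valued labelling of their solutions. Part (c) uses a martingale argument.

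**Theorem 4.3** *Draw the entries of $X$ above the diagonal independently and uniformly from $(0,1)$. With probability tending to one as $A\to\infty$, the matrix has the following properties. At most $2\log A$ actions have remoteness one, and all other non-winning actions are drawn. Algorithm 1 almost surely selects each drawn action $T^{1/2+o(1)}$ times, so that*
$$L_T=T^{1/2+o(1)}.$$

The proof is a first-moment calculation that uses the absence of two-cycles. See [6] for related results on random argumentation networks.

**Theorem 4.4** *Let $X$ have a unique Maximin winner, and select actions using Algorithm 2. Then*
$$\mathbb E[L_T]=O(\log T),$$
*with a constant that depends on $X$ and the prior.*

The proof uses the inverse-probability method of [2].

### 4.1 Comparison to State-of-the-Art

For ordinary Gaussian bandits, Fan and Glynn [4] proved that Thompson Sampling almost surely selects each suboptimal action $\Theta(\log T)$ times, with an exact constant. Remoteness one is the analogue of their result. The other rates here require the absence of a Condorcet winner.

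The closest recent work is by Abe, Ariu and Wang [1]. They play a Nash equilibrium of one sampled zero-sum game with Gaussian feedback. For a unique equilibrium they obtain expected cumulative duality gap $O(\sqrt T)$, and $O(\log T)$ when it is pure. A Condorcet winner gives a pure equilibrium. Without one, the Maximin winner of a generic matrix is not an equilibrium strategy.

Some failures of Thompson Sampling were already known. Wu and Liu [16] argue informally that DTS can be trapped if its confidence bounds are removed. Xu, Honda and Sugiyama [17] prove polynomial expected regret for an idealized Borda sampler with qualitative feedback. O'Donoghue, Lattimore and Osband [11] give linear regret against a suitably chosen opponent in a matrix game. These results concern particular examples, whereas Theorems 4.1 and 4.2(a) are two-sided and hold on almost every run for every generic matrix. To our knowledge, no rate was previously known for Algorithm 1 on a fixed matrix without a Condorcet winner.

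## 5 Example Scenarios

The rates below are consequences of the theorems. We report no simulations.

### 5.1 Cyclic Scenario

Let $X(1,2)=0.7$, $X(2,3)=0.8$ and $X(3,1)=0.6$. The scores are $0.4$, $0.3$ and $0.2$, and the witness graph is $3\to2\to1$. Action 2 is selected $\Theta(\log T)$ times. This leaves few chances to rule out action 3, which has the worst score but is selected $T/(\log T)^{1+o(1)}$ times. Up to relabelling, every generic three-action matrix without a Condorcet winner has this witness graph.

### 5.2 Path Scenario

Let $A=4$, with
$$X(2,1)=X(3,2)=X(4,3)=0.3,\qquad X(1,4)=0.4,\qquad X(1,3)=X(2,4)=0.55.$$
The witness graph is $4\to3\to2\to1$.

| Action | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Remoteness | 0 | 1 | 2 | 3 |
| Selections | $\sim2T$ | $\Theta(\log T)$ | $T/(\log T)^{1+o(1)}$ | $(\log T)^{2+o(1)}$ |

Since $X(1,3)>1/2$, we have $R_T=T/(\log T)^{1+o(1)}$ almost surely. The same holds on a neighborhood of this matrix. The positive part of $R_T$ therefore has Bayesian expectation at least $T/(\log T)^{1+o(1)}$. The $O(\sqrt T)$ bound of [9] holds because this is cancelled by negative regret on other matrices.

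## 6 Conclusion

Thompson Sampling does find the Maximin winner, but without a Condorcet winner it makes at least $T^{1/2-o(1)}$ mistakes. It makes $T/(\log T)^{1+o(1)}$ mistakes exactly when some action has remoteness two. Dueling a sampled witness removes the slowdown.

Two questions remain open. When a nonempty semikernel exists, we have not determined the exponents of all drawn actions or shown that they converge. Our results for Algorithm 1 are also almost sure and asymptotic, and give no finite-time bound on expected regret.

## Appendix A: Theoretical Results

We first fix some notation. Generate in advance an independent sequence of outcomes for each pair of distinct actions. Let $n_t(i,j)$ count the duels of the pair, in either order, before time $t$. Self-duels do not change the posterior.

Let $Q^n_{ij}$ be the posterior of $\theta(i,j)$ after $n$ outcomes under the uniform prior, and let $Q_t$ be the product of these posteriors at time $t$. The actual posterior $\Pi_t$ satisfies
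$$\Lambda^{-1}Q_t\le\Pi_t\le\Lambda Q_t$$
for a constant $\Lambda$ that depends only on the prior.

If the $n$ outcomes have mean $\hat x$, then $Q_{ij}^n$ has density $f_n(y)=(n+1)\binom n{n\hat x}y^{n\hat x}(1-y)^{n-n\hat x}$. The mode of a binomial distribution has probability between $1/(n+1)$ and $1$, so
$$e^{-nd(\hat x,y)}\le f_n(y)\le(n+1)e^{-nd(\hat x,y)}.\tag{1}$$
By the strong law of large numbers, almost surely, every interval $B\subseteq[0,1]$ of positive length satisfies
$$\tfrac1n\log Q^n_{ij}(B)\to-\inf_{y\in B}d(X(i,j),y).\tag{2}$$
In particular, if $X(i,j)$ is interior to $B$, then $Q^n_{ij}(B)\to1$ and $\inf_nQ^n_{ij}(B)>0$.

Let $p_t(i)$ be the $\Pi_t$-probability that $i$ is the Maximin winner. Put $d_{ij}=d(X(i,j),v)$ if $j\in W(i)$, and $d_{ij}=0$ otherwise. For Algorithm 1, define
$$S_t(i)=\sum_{s<t}p_s(i),\qquad \bar n_t(i,j)=2\sum_{s<t}p_s(i)p_s(j),\qquad M_t(i)=\sum_{j\in W(i)}d_{ij}\,\bar n_t(i,j).$$

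We use Lévy's extension of the Borel–Cantelli lemmas [15, Theorem 12.15]. For adapted events, almost surely, the number that occur and the sum of their conditional probabilities are either both finite or asymptotically equal. Thus
$$n_t(i,j)=(1+o(1))\,\bar n_t(i,j)+O(1),$$
and $N_T(i)\sim2S_T(i)$ whenever $S_T(i)\to\infty$.

In A.1 and A.2, the positive constants $c$ and $C$ may depend on the sample path and on $\varepsilon$, but not on time.

### A.1 Proof of Theorem 4.1

The proof rests on the following lemma.

**Lemma A.1.** *Almost surely, $p_t(w)\to1$ and $S_t(i)\to\infty$ for all $i$. Moreover, for every $i\ne w$,*
$$-\log p_t(i)\ \sim\ M_t(i)\ \sim\ \log\max_{j\in W(i)}S_t(j).$$
*In particular, $M_t(i)\le(1+o(1))\log t$.*

**Proof.** Fix $\varepsilon\in(0,1)$, and let $\eta>0$ be sufficiently small.

*Step 1: lower bound.* Given $i$, consider the matrices $\theta$ with $\theta(i,j)\in(v+\eta,v+2\eta)$ for $j\in W(i)$, and with $|\theta-X|<\eta$ on all other pairs. We claim that $i$ is their Maximin winner.

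For $i=w$, this follows from uniqueness. For $i\ne w$, genericity shows that all off-diagonal entries in row $i$ exceed $v+\eta$. If $v=1/2$, this makes $i$ a Condorcet winner. If $v<1/2$, every other row $l$ has an entry $X(l,j)\le v$. That entry is not on a pair $\{i,l\}$ with $l\in W(i)$, because such a pair has $X(l,i)>1-v$. Hence $\sigma_\theta(l)<v+\eta<\sigma_\theta(i)$, which proves the claim.

Applying (2) to each pair gives
$$p_t(i)\ge c\,e^{-(1+\varepsilon)M_t(i)}.\tag{3}$$
Since $M_t(i)$ is nondecreasing, summing over time gives
$$\log t\le\log S_t(i)+(1+\varepsilon)M_t(i)+O(1).\tag{4}$$

*Step 2: upper bound.* Let $u_t=Q_t(\sigma_\theta(w)<v-\eta)$. If $i$ is the winner of $\theta$ and $\sigma_\theta(w)\ge v-\eta$, then $\theta(i,j)\ge v-\eta$ for all $j\in W(i)$. By (2),
$$p_t(i)\le Ce^{-(1-\varepsilon)M_t(i)}+\Lambda u_t.\tag{5}$$

*Step 3: convergence.* If $S_t(i)$ were bounded, then $M_t(i)\le CS_t(i)$ would be bounded too, contradicting (4). So $S_t(i)\to\infty$ for all $i$.

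If $M_t(i)$ were bounded for some $i\ne w$, then (3) would give $p_t(i)\ge c$. For $j\in W(i)$ this forces $M_t(i)\ge cS_t(j)\to\infty$, a contradiction. So $M_t(i)\to\infty$.

Since $M_t(w)=0$, we have $p_t(w)\ge c$. Therefore $n_t(w,j)\to\infty$ for every $j\ne w$, and $u_t\to0$. Now (5) gives $p_t(i)\to0$ for all $i\ne w$.

*Step 4: the error $u_t$ is summable.* Fix $j\ne w$. By Step 3, $n_t(j,w)\sim2S_t(j)$, and $\bar n_t(j,l)=o(S_t(j))$ for $l\ne w$. Since (4) holds for every $\varepsilon$,
$$\log t\le(d_{jw}+o(1))\,n_t(j,w).\tag{6}$$
By (2),
$$Q_t\big(\theta(w,j)<v-\eta\big)=e^{-(b_j+o(1))n_t(j,w)},\qquad b_j=d\big(X(j,w),1-v+\eta\big).$$
We have $b_j>d_{jw}$, because $1-v+\eta$ exceeds both $X(j,w)$ and $v$. Hence $u_t=O(t^{-1-\delta})$ for some $\delta>0$.

*Step 5: summation.* Fix $i\ne w$ and write $M_t=M_t(i)$. Set $a_t=2\sum_jd_{ij}p_t(j)$ and $\tau_t=\sum_{s<t}a_s$. Then $a_t$ is bounded, $M_{t+1}-M_t=a_tp_t(i)$, and $\tau_t$ is within constant factors of $\max_{j\in W(i)}S_t(j)$.

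By (3), $a_s\le C\int_{M_s}^{M_{s+1}}e^{(1+\varepsilon)z}dz$. Thus $\tau_t\le Ce^{(1+\varepsilon)M_t}$.

For the other direction, put $M'_t=M_t-\Lambda\sum_{s<t}a_su_s$. This is $M_t+O(1)$ by Step 4. Its increments are bounded, and (5) gives $M'_{s+1}-M'_s\le Ca_se^{-(1-\varepsilon)M'_s}$. Therefore
$$e^{(1-\varepsilon)M'_{s+1}}-e^{(1-\varepsilon)M'_s}\le Ca_s,$$
and summing gives $e^{(1-\varepsilon)M_t}\le C(1+\tau_t)$.

As $\varepsilon$ is arbitrary, $M_t\sim\log\tau_t$. Since $\tau_t=O(t)$, Step 4 gives $u_t=O(e^{-M_t})$. Then (3) and (5) give $-\log p_t(i)\sim M_t$. ∎

Now we turn to the theorem. Write $\ell=\log t$. For $i\ne w$ and $k\ge0$, we claim:

- **(i)** If some $j\in W(i)$ has $p_t(j)\ge\ell^{-k-o(1)}$, then $S_t(i)\le\ell^{k+1+o(1)}$.
- **(ii)** If every $j\in W(i)$ has $p_t(j)\le\ell^{-k+o(1)}$, then $S_t(i)\ge\ell^{k+1-o(1)}$.

All $p_s(j)$ are positive, so claim (i) follows from
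$$2d_{ij}\,S_t(i)\min_{s<t}p_s(j)\le M_t(i)\le(1+o(1))\ell.$$

For (ii), it suffices to consider large $t$ with $S_t(i)\le t^{1/8}$. At such times (4), with $\varepsilon=1/20$, gives $M_t(i)\ge4\ell/5$. The lemma gives $M_{\lceil\sqrt t\rceil}(i)\le3\ell/5$. Subtracting,
$$\frac\ell5\le2\sum_{\sqrt t\le s<t}p_s(i)\sum_jd_{ij}p_s(j)\le\ell^{-k+o(1)}S_t(i).$$

Next we prove by induction on $k$ that
$$\begin{aligned}
i\in \mathrm{Odd}_k&\Rightarrow S_t(i)\le\ell^{k+o(1)}, & i\notin \mathrm{Odd}_k&\Rightarrow S_t(i)\ge\ell^{k+1-o(1)},\\
i\in \mathrm{Even}_k&\Rightarrow p_t(i)\ge\ell^{-k-o(1)},\quad & i\notin \mathrm{Even}_k&\Rightarrow p_t(i)\le\ell^{-k-1+o(1)}.
\end{aligned}$$
For $i=w$, these follow from $p_t(w)\to1$. For other actions, the first line at $k=0$ follows from (ii). The first line at $k$ implies the second line at $k$, by the lemma. The second line at $k$ implies the first line at $k+1$, by (i) and (ii).

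Summing the bounds on $p_t(i)$ and using $N_T(i)\sim2S_T(i)$ gives the stated rates for odd, even and drawn actions. Finally, if $r(i)=1$, then $\log t\sim M_t(i)\sim2d_{iw}S_t(i)$, which gives the stated constant. ∎

### A.2 Proof of Theorem 4.2

**Part (a).** By Lemma A.1, $p_s(j)=t^{o(1)}e^{-M_s(j)}$ uniformly over $s\le t$, for every action $j$. Since $e^{-M_s(j)}$ is nonincreasing,
$$S_s(j)\ge t^{-o(1)}(s/t)\,S_t(j)\qquad(2\le s\le t).$$
Put $m_t=\max_{j\in W(i)}S_t(j)$. The lemma also gives $p_s(i)=t^{o(1)}/m_s$ uniformly over $2\le s\le t$. Therefore
$$\frac{t^{-o(1)}}{m_t}\le p_s(i)\le\frac{t^{1+o(1)}}{s\,m_t}.$$
Summing over $s$ gives $S_t(i)\,m_t=t^{1+o(1)}$.

If there is no Condorcet winner, some $i\ne w$ has $w\notin W(i)$. For that action both factors in (a) are at most $L_T$, so $L_T^2\ge T^{1-o(1)}$.

**Part (b).** Let $x$ be any limit point of the bounded vectors $(\log N_T(i)/\log T)_i$. Actions of odd remoteness have $x_i=0$, so (a) gives
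$$x_i=1-\max_{j\in W(i)\cap D}x_j\qquad(i\in D).$$
Partition $D$ into $K$, $V$ and $U$ according to whether $x_i>1/2$, $x_i<1/2$ or $x_i=1/2$. In the graph induced on $D$, this partition has the following properties:

- every vertex of $K$ has an arc into $V$, and none into $K\cup U$;
- every vertex of $V$ has an arc into $K$;
- every vertex of $U$ has an arc into $U$, and none into $K$.

Call a partition with these properties a *labelling*. The set $K$ of a labelling is a semikernel, so it is empty by assumption. Then $V$ is empty too. Hence every limit point equals $1/2$ on $D$.

**Part (c).** Choose $z\in D$ and a small $\delta>0$. Define a new matrix, again called $X$, as follows. Set $X(w,z)=1/4$. For each arc $i\to j$, set $X(i,j)=1/4-\delta$ if $i\in K$, and $X(i,j)=1/8$ otherwise. Set all remaining pairs to $1/2$. This matrix is generic, has $v=1/4$, and has the given witness graph. Put
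$$y_t(i)=1/Q_t\big(\sigma_\theta(i)>\tfrac14\big)=\prod_{j\ne i}Q_{ij}^{n_t(i,j)}\big((\tfrac14,1]\big)^{-1}.$$

We first show that, almost surely, for all $i\ne w$ and all large $t$,
$$(2\Lambda)^{-1}\le p_t(i)\,y_t(i)\le2\Lambda.\tag{7}$$

Let $\eta_t=(\log t)^{-2}$. Since $z$ is drawn, Theorem 4.1 gives $n_t(w,z)\sim2S_t(z)\ge(\log t)^{10}$ eventually. An empirical mean of $n$ outcomes is eventually within $n^{-1/3}$ of its limit, so the error on this pair is $o(\eta_t)$. By (1) and Pinsker's inequality, $Q_t(|\theta(w,z)-1/4|\ge\eta_t)=O(t^{-2})$.

For $j\notin\{w,z\}$, the entry $X(w,j)$ is $1/2$ or $7/8$. In both cases $d(X(w,j),1/4)>2d_{jw}$. So (2) and (6) give $Q_t(\theta(w,j)<1/4)=O(t^{-2})$. Since $p_t(i)\ge t^{-1-o(1)}$, we conclude that
$$Q_t\big(|\sigma_\theta(w)-\tfrac14|\ge\eta_t\big)=o(p_t(i)).\tag{8}$$

Next, moving the threshold $1/4$ by $\pm\eta_t$ multiplies each factor of $y_t(i)$ by $1+o(1)$. If $j\notin W(i)$ and the pair is dueled infinitely often, the factor tends to one at all three thresholds. Otherwise $n=n_t(i,j)=O(\log t)$. The function $\log f_n$ is $8n$-Lipschitz on $[1/8,1/2]$. Hence the mass within $\eta_t$ of $1/4$ is $O((n+1)\eta_t)=o(1)$ times the mass of $(\frac14,\frac14+\frac1{4n+4})$.

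Outside the event in (8), action $i$ can win only if $\sigma_\theta(i)>1/4-\eta_t$. This gives the upper bound in (7).

Conversely, $i$ wins if $\sigma_\theta(i)>1/4+\eta_t$ and all other scores are below $1/4+\eta_t$. The second event has $Q_t$-probability tending to one, by (8) and $p_t(w)\to1$. Conditioning on the first event stochastically increases each independent entry of row $i$, which can only lower the other scores. This gives the lower bound in (7).

We now bound the growth of $Y_t=\sum_{i\in K}y_t(i)$. For $i\in K$ and $j\ne i$, let $x=X(i,j)$. Let $\mu$ be the mean of $Q^n_{ij}$, and let $\mu^+$ be its mean conditional on $(1/4,1]$. A further win by $i$ against $j$ multiplies $y_t(i)$ by $\mu/\mu^+$. A loss multiplies it by $(1-\mu)/(1-\mu^+)$. The expected multiplier is $1+\chi_{ij}(n)$, where
$$\chi_{ij}(n)=\frac{(\mu^+-\mu)(\mu^+-x)}{\mu^+(1-\mu^+)}.$$
By (2), $\chi_{ij}(n)\to16\delta^2/3$ if $j\in W(i)$, and $\chi_{ij}(n)\to0$ exponentially fast otherwise. We have $\mathbb E[Y_{t+1}\mid H_t]=(1+\rho_t)Y_t$, with
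$$\rho_t=\sum_{i\in K}\sum_{j\ne i}\frac{y_t(i)}{Y_t}\,2p_t(i)p_t(j)\,\chi_{ij}(n_t(i,j)).$$
The process $Y_t/\prod_{s<t}(1+\rho_s)$ is a positive martingale, so it is almost surely bounded. Thus $\log Y_t\le\sum_{s<t}\rho_s+O(1)$. We bound this sum one pair at a time.

- A pair that is dueled finitely often has $\bar n_\infty(i,j)<\infty$, and contributes $O(1)$.
- Every pair with $j\in W(i)\setminus D$ is of that kind. Indeed, $S_t(j)$ is bounded by a power of $\log t$, while $p_t(i)$ decays faster than every power of $\log t$. Summing over the blocks $e^h\le s<e^{h+1}$ gives $\bar n_\infty(i,j)<\infty$.
- A pair with $j\notin W(i)$ contributes $O(1)$, because $|\chi_{ij}(n_t(i,j))|\le Ce^{-c\bar n_t(i,j)}$.
- For any remaining pair, $j\in W(i)\cap D$, and eventually $\chi_{ij}\le6\delta^2$. Since $K$ is a semikernel, $j\notin K$ and $j$ has a witness $i'\in K$. By (7), $y_t(i)p_t(i)/Y_t\le4\Lambda^2p_t(i')$. The pair therefore contributes at most $24\Lambda^2\delta^2\,\bar n_t(j,i')+O(1)$.

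In the last case, $\bar n_t(j,i')\le M_t(j)/d(\frac18,\frac14)$. Hence
$$\limsup_{t\to\infty}\frac{\log Y_t}{\log t}\le\frac{24A^2\Lambda^2\delta^2}{d(\frac18,\frac14)}.$$
Choose $\delta$ so that the right side is below $\varepsilon/2$. By (7), eventually $p_t(i)\ge t^{-\varepsilon/2}$ for all $i\in K$. Summing over time proves (c). ∎

### A.3 Proof of Theorem 4.3

For $p\le1/2$, let $G(m,p)$ be the following random graph on $m$ vertices. Each pair independently carries an arc in one direction with probability $p$, an arc in the other direction with probability $p$, and otherwise no arc. Write $q=1-p$. For any collection of distinct vertices $i$ and sets $B_i\not\ni i$,
$$\mathbb P(\text{each } i\text{ has an arc into }B_i)\le\prod_i\big(1-q^{|B_i|}\big).\tag{9}$$
To see this, condition on all pairs but one. The indicator of the event is then a product $f(a)g(b)$ of nondecreasing functions of the two remaining arc indicators. Since $\operatorname{Cov}(a,b)\le0$, making $a$ and $b$ independent cannot lower its expectation. Doing so for each pair in turn gives (9).

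**Lemma A.2.** *Let $m\to\infty$ and $p=c/m$, where $c\sim\log m$ and $mq^m=O(1)$. Then, with probability tending to one, $G(m,p)$ has no labelling with $K\ne\emptyset$.*

**Proof.** Fix a partition with $|K|=k\ge1$, $|U|=u$ and $|V|=h=m-k-u$. In a labelling, pairs inside $K$ and pairs between $K$ and $U$ carry no arc. By (9), the partition is a labelling with probability at most
$$(1-2p)^{\binom k2+ku}(1-q^h)^k(1-q^k)^h(1-q^u)^u.$$
Since $1-2p\le q^2e^{-p^2}$, the expected number of labellings with these sizes is at most $g_k\alpha_{k,u}\beta_{k,u}$, where
$$g_k=q^{-k}e^{-p^2\binom k2},\qquad\alpha_{k,u}=\binom mh(1-q^k)^hq^{k(k+u)},$$
$$\beta_{k,u}=\binom{k+u}{u}(1-q^u)^uq^{ku}(1-q^h)^k\le1.$$
Take $m$ independent uniform variables on $[0,1]$, and let $F(k)$ count those below $q^k$. Then $\alpha_{k,u}=\mathbb P(F(k)=k+u)$. Since $F(k)-k$ is strictly decreasing, $\sum_k\alpha_{k,u}\le1$ for each $u$. Fix $R\ge4$.

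*Terms with $pk\ge R$.* Using $\binom{k+u}u\le(e(k+u)/u)^u$ and $1-q^u\le\min(1,pu)$, we get
$$\beta_{k,u}\le\big(e(1+pk)e^{-pk}\big)^u\le2^{-u}.$$
Also $g_k\le e^{2pk-(pk)^2/4}\le e^{2R-R^2/4}$. These terms therefore sum to at most $2e^{2R-R^2/4}$.

*Terms with $pk<R$.* Put $\eta=e^{-2R}/2$. Then $q^k\ge2\eta$ and $g_k\le e^{2R}$. By Hoeffding's inequality for $F(k)$, the terms with $h>(1-\eta)m$ sum to at most $me^{2R}e^{-2\eta^2m}=o(1)$.

If $h\le(1-\eta)m$, then $mq^u=mq^mq^{-k}q^{-h}\le m^{1-\eta+o(1)}$. We also have $h/k\le c\,e^{h/(ck)}$. So for large $m$,
$$\beta_{k,u}\le\big(e\,mq^u\,ph/k\big)^k\le m^{-\eta k/2}e^{h/c}.$$
The variable $m-F(k)$ is binomial with mean at most $ck$. Hence
$$\sum_u\alpha_{k,u}e^{h/c}\le\exp\big(ck(e^{1/c}-1)\big)\le e^{2k}.$$
These terms sum to at most $e^{2R}\sum_{k\ge1}(e^2m^{-\eta/2})^k=o(1)$.

Letting $m\to\infty$ and then $R\to\infty$ proves the lemma. ∎

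Now we turn to the theorem. The matrix is almost surely generic. Fix $\omega>1$, and define $v_-<v_+$ by
$$A(1-v_-)^{A-1}=\omega,\qquad A(1-v_+)^{A-1}=1/\omega.$$
Both are asymptotic to $(\log A)/A$. A union bound gives $\mathbb P(v>v_+)\le1/\omega$, and (9) gives $\mathbb P(v<v_-)\le e^{-\omega}$.

Let $\mathcal F$ be the set of matrices for which the conclusion fails. Let $\mathbb P_p$ be the law of $X$ given that $X(1,2)=p$ and that this is the smallest entry of row 1. By symmetry,
$$\mathbb P(\mathcal F,\ v_-\le v\le v_+)=A(A-1)\int_{v_-}^{v_+}q^{A-2}\,\mathbb P_p(\mathcal F,\,w=1)\,dp\le\omega\sup_{v_-\le p\le v_+}\mathbb P_p(\mathcal F,\,w=1).$$
We show that the last probability tends to zero along any sequence of such $p$.

Under $\mathbb P_p$, the size of $B=\{j:X(j,1)<p\}$ is binomial with parameters $A-2$ and $p/q$. So $|B|\le2\log A$ with probability tending to one. Condition on such a set $B$. The arcs $X(i,j)<p$ among $\{2,\dots,A\}$ still form a copy of $G(A-1,p)$.

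Put $D'=\{2,\dots,A\}\setminus B$ and $m=|D'|$. Then $mp\sim\log m$ and $mq^m=O(1)$. The expected number of vertices of $D'$ with an arc into $B$ but none into $D'$ is at most $mq^{m-1}|B|p=o(1)$.

Suppose there is no such vertex and $w=1$. Every member of $D'$ has a witness other than $1$, and hence has a witness in $D'$. Therefore $\mathrm{Odd}_1=B$ and $\mathrm{Even}_1=\{1\}$. The recursion stops there, so $D=D'$.

By Lemma A.2, outside an event of vanishing probability, the graph on $D'$ has no labelling with $K\ne\emptyset$. The proof of Theorem 4.2(b) then gives $N_T(i)=T^{1/2+o(1)}$ on $D$, and Theorem 4.1 gives $N_T(i)=O(\log T)$ on $B$.

Thus $\limsup_A\mathbb P(\mathcal F)\le1/\omega+e^{-\omega}$. Letting $\omega\to\infty$ completes the proof. ∎

### A.4 Proof of Theorem 4.4

Choose $\eta>0$ so that $\sigma_X(i)\le v-4\eta$ for all $i\ne w$, and all entries of $X$ lie in $(\eta,1-\eta)$. Call a sampled entry *accurate* if it differs from the entry of $X$ by less than $\eta$. Call a matrix accurate if all its entries are. An accurate matrix has Maximin winner $w$.

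For a pair $e$, let $b_e(n)$ be the $Q_e^n$-probability of an inaccurate entry. Let $g_t$ be the $\Pi_t$-probability of an accurate matrix. Then, for all $t$,
$$1/g_t\le Z:=\Lambda\prod_e\sup_n\big(1-b_e(n)\big)^{-1}.$$

Suppose $\psi$ is accurate and $\phi$ has winner $i\ne w$. There are two cases.

- If $\sigma_\phi(i)\ge v-\eta$, consider $(\theta,\theta')=(\phi,\psi)$. The algorithm duels $i$ against some $j\ne i$ with $\psi(i,j)<v-3\eta$. Then $X(i,j)<v-2\eta$, so $\phi(i,j)$ is inaccurate.
- If $\sigma_\phi(i)<v-\eta$, consider $(\theta,\theta')=(\psi,\phi)$. The algorithm duels $w$ against some $j\ne w$ with $\phi(w,j)=\sigma_\phi(w)<v-\eta$. So $\phi(w,j)$ is inaccurate.

These cases describe disjoint events for $(\theta,\theta')$, of total conditional probability $g_t(1-p_t(w))$. Let $\pi_t(e)$ be the conditional probability of dueling $e$. It follows that
$$1-p_t(w)\le\frac1{g_t}\sum_e\min\big\{\pi_t(e),\ 2\Lambda\,b_e(n_t(e))\big\}.$$

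A mistake requires a sample whose winner is not $w$, so $\mathbb E[L_T]\le4\sum_{t\le T}\mathbb E[1-p_t(w)]$. Fix an integer $h$. Use the first term of the minimum when $n_t(e)<h$, and the second otherwise. Inside the expectation, $\pi_t(e)$ may be replaced by the indicator that $e$ is dueled. At most $h$ such duels have $n_t(e)<h$. Bounding $1/g_t$ by $Z$ after this replacement gives
$$\mathbb E[L_T]\le4\sum_e\Big(h\,\mathbb E[Z]+2\Lambda T\,\mathbb E\big[Z\sup_{n\ge h}b_e(n)\big]\Big).\tag{10}$$

It remains to bound these expectations. Fix a pair with mean $x$, and let $\hat x$ be the mean of its first $n$ outcomes. If $|\hat x-x|\le\eta/2$, then (1) gives $b_e(n)\le(n+1)e^{-n\eta^2/2}$. The opposite event has probability at most $2e^{-n\eta^2/2}$. So $\mathbb E[\sup_{n\ge h}b_e(n)]$ decays exponentially in $h$.

When $|\hat x-x|\le\eta/2$, the quantity $(1-b_e(n))^{-1}$ is also bounded by a deterministic constant. This follows from the same estimate for large $n$, and there are finitely many possible histories for small $n$.

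Now suppose $\hat x>x+\eta/2$, and put $y=x+\eta/4$. Integrating (1) over $[y,x+\eta/2]$ gives
$$1-b_e(n)\ge\tfrac\eta4e^{-nd(\hat x,y)}.$$
Since $d(\hat x,x)\ge d(\hat x,y)+d(y,x)$, this value of $\hat x$ has probability at most
$$e^{-nd(\hat x,x)}\le e^{-nd(\hat x,y)-n\eta^2/8}.$$
Also $d(\hat x,y)\le\log(1/\eta)$. The case $\hat x<x-\eta/2$ is symmetric.

Choose $\delta>0$ with $\delta\log(1/\eta)<\eta^2/8$. Summing over $n$ and over the at most $n+1$ values of $\hat x$ shows that $\sup_n(1-b_e(n))^{-1}$ has a finite moment of order $1+\delta$. The outcome sequences of different pairs are independent, so $\mathbb E[Z^{1+\delta}]<\infty$.

By Hölder's inequality and $b_e\le1$, the last expectation in (10) decays exponentially in $h$. Taking $h$ to be a sufficiently large multiple of $\log T$ gives $\mathbb E[L_T]=O(\log T)$. ∎
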